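# Tight Bounds for Reward-Free Exploration with Few Change Points and Structured Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-free exploration in episodic tabular MDPs that lie between the time-homogeneous and time-inhomogeneous cases. The minimax sample complexities at these two ends differ by a factor of the horizon $H$, and we ask how much inhomogeneity it takes to incur that factor. Suppose each state-action pair changes its transition law at most $L$ times within an episode, at unknown steps. For $L\ge2$ we show that the sample complexity is
$$\widetilde\Theta\Big(\frac{LS^2AH^2}{\epsilon^2}+\frac{S^{3/2}AH^3}{\epsilon^2}\Big),$$
whereas for $L=1$ the leading term is that of a homogeneous MDP. The algorithm for $L\ge2$ does not know $L$ and is correct on every MDP. More generally, it exploits any short description of the dynamics, and in the leading term the description length is added to the cost of exploration instead of multiplying it. Matching lower bounds determine the worst-case sample complexity of a transition class of given cardinality, up to logarithmic factors.

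## 1 Introduction

In reward-free exploration (RFE), a learner explores an MDP with $S$ states, $A$ actions and horizon $H$. It must then return an $\epsilon$-optimal policy for every reward function (Jin et al., 2020).

**Homogeneous and inhomogeneous dynamics.** If transitions do not depend on the step, the minimax number of episodes is $\widetilde\Theta(S^2AH^2/\epsilon^2)$ (Jin et al., 2020; Zhang et al., 2021). If they may depend on it arbitrarily, $\widetilde O(S^2AH^3/\epsilon^2)$ episodes suffice (Ménard et al., 2021). Ridel and Cohen (2026) proved that this extra factor $H$ is necessary.

Their hard instance draws an independent transition law at a constant fraction of all state-action-step triples. This suggests asking what happens when the dynamics change only occasionally. It also suggests asking what a learner pays on a homogeneous MDP if it may not assume homogeneity. To our knowledge, the best upper bound for both questions is the general $\widetilde O(S^2AH^3/\epsilon^2)$. When two changes are allowed, the known lower bound is $\Omega((S^2AH^2+SAH^3)/\epsilon^2)$, with the second term due to Domingues et al. (2021).

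**Restricted rewards and restricted dynamics.** Restricting the *reward* to a small class saves a factor $S$ (Zhang et al., 2020; Li et al., 2024; Ridel and Cohen, 2026; Chen and Zhang, 2026). For *dynamics* restricted to a class $\mathcal P$, general bounds multiply $\ln|\mathcal P|$ by an exploration coefficient (Chen et al., 2022; Amortila et al., 2024). In tabular MDPs such a product is of order at least $SAH^3\ln|\mathcal P|/\epsilon^2$. It gives no saving once $\ln|\mathcal P|\ge S$, and the homogeneous kernels alone have about $S^2A$ parameters.

**Additional related work.** Testing a distribution on $S$ points takes about $\sqrt S$ samples (Paninski, 2008), and the same saving is known for Markov chains (Wolfer and Kontorovich, 2020). We follow the learn-then-test approach of Acharya et al. (2015) and the tolerant testing of Canonne et al. (2022). Qu et al. (2024) locate the pairs where an MDP differs from a source model. They assume separation and reachability and re-estimate every transition law. Changes *between* episodes (e.g., Gerogiannis et al., 2026) are a different problem.

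| Dynamics | Previous upper bound | This paper (upper and lower) |
|---|---|---|
| One change per pair, $\epsilon\le S/H$ | $S^2AH^3$ | $S^2AH^2$ |
| $L\ge2$ changes per pair | $S^2AH^3$ | $LS^2AH^2+S^{3/2}AH^3$ |
| Homogeneous, but not known to be | $S^2AH^3$ | $S^2AH^2+S^{3/2}AH^3$ |
| Worst class of size $e^R$, $\epsilon\le HS^{-1/4}$ | $SAH^3\min\{R,S\}$ | $RH^2+SAH^3\min\{R,\sqrt S\}$ |

*Table 1: Sample complexity times $\epsilon^2$, without logarithmic factors. Proposition 3.3 removes the restriction in the last row.*

**Our contributions.** First, we give an **algorithm** that is correct on every MDP and stops early when the dynamics have a short description. Second, we prove **lower bounds** showing that each term of its guarantee is necessary. Together these give the rates in Table 1. In particular, when $S\ge H^2$, knowing that the MDP is homogeneous saves only logarithmic factors.

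**Our focus.** We study sample complexity only and make no claim about running time.

## 2 Preliminaries

Let $X=\mathcal S\times\mathcal A\times[H]$ be the set of *triples*. A *kernel* $P$ assigns a next-state law $P_x$ to each $x\in X$. Episodes start at a fixed state $s_1$, and we write $x_h=(s_h,a_h,h)$. A random initial state can be handled by adding one state and one step.

A reward is a function $r:X\to[0,1]$, and $V^\pi_P(r)=\mathbb E_{\pi,P}\sum_hr(x_h)$. The letters $C,c$ denote universal constants. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in all parameters.

**Changes.** A *change* of the pair $(s,a)$ is a step $h<H$ with $P_{s,a,h}\ne P_{s,a,h+1}$. Let $\mathcal P_L$ be the class of kernels with at most $L$ changes per pair.

**Codes.** A *code* is a countable set of kernels with lengths satisfying $\sum_Qe^{-\mathrm{len}(Q)}\le1$. A kernel $P$ has *description length at most $R$* if, for every integer $n\ge1$, some $Q$ in the code satisfies
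$$\mathrm{len}(Q)\le R\ln(3n)\qquad\text{and}\qquad P_x(s')\le e^{1/n}Q_x(s')\ \text{ for all }x,s'.$$
A finite class $\mathcal P$ with equal lengths gives each of its members description length at most $\ln|\mathcal P|$.

**Distances.** We write $\mathrm{TV}$ for total variation and $d(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The function $\sqrt d$ is a metric, and $\sum_i(p_i-q_i)^2/(p_i+q_i)\le2d(p,q)$. Fix $\alpha=\epsilon/(10H)$ and define
$$D(p,q)=\sup_{f\in[0,1]^{\mathcal S}}\big\{|(p-q)f|-\alpha\operatorname{Var}_p(f)\big\}\in[0,1].$$
For $\lambda:X\to[0,\infty)$, let
$$\operatorname{cost}(\lambda)=\sup_\pi\mathbb E_{\pi,P}\min\Big\{1,\sum_h\lambda(x_h)\Big\}.$$
This quantity is subadditive in $\lambda$.

**Adaptive samples.** Fix a set of triples that share one law $p$. The transitions observed out of this set, in order, form a prefix of an i.i.d. sequence from $p$. Bounds for i.i.d. samples therefore apply after a union bound over the length of the prefix.

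## 3 Problem Formulation and Main Results

A learner interacts with the MDP without rewards, stops, and outputs a map $r\mapsto\pi_r$. It *succeeds* if $V^{\pi_r}_P(r)\ge\max_\pi V_P^\pi(r)-\epsilon$ for all $r$ simultaneously. Let $K(\mathcal P)$ be the least number of episodes with which some learner succeeds with probability at least $3/4$ on every $P\in\mathcal P$.

Our upper bounds hold for all $\epsilon\le1$ and at any confidence level. Our lower bounds assume
$$A\ge2,\qquad S\ge C,\qquad H\ge C\ln S,\qquad\epsilon\le1/C.\tag{1}$$

### 3.1 Main results

**Proposition 3.1 (Change points).** *Assume (1). For $2\le L\le H$,*
$$K(\mathcal P_L)=\widetilde\Theta\Big(\frac{LS^2AH^2}{\epsilon^2}+\frac{S^{3/2}AH^3}{\epsilon^2}\Big).$$
*For $L\le1$,*
$$\Omega\Big(\frac{S^2AH^2}{\epsilon^2}\Big)\le K(\mathcal P_L)\le\widetilde O\Big(\frac{S^2AH^2}{\epsilon^2}+\frac{SAH^3}{\epsilon}\Big).$$
*Moreover, there is a homogeneous kernel on which every learner that succeeds with probability $3/4$ on $\mathcal P_2$ uses $\Omega(S^{3/2}AH^3/\epsilon^2)$ episodes in expectation, even if it stops adaptively.*

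The upper bound for $L\ge2$ is a case of a general result. Define
$$\Phi(R)=\frac{RH^2}{\epsilon^2}+\frac{S^{3/2}AH^3}{\epsilon^2}+\frac{\sqrt{RS^2AH^3}}{\epsilon}.$$
The last term is at most the sum of the other two if $R\ge S^2A/H$ or $\epsilon\le HS^{-1/4}$.

**Proposition 3.2 (Description length).** *Run Algorithm 1 with any code. For every kernel $P$, both of the following hold with probability at least $1-\delta$.*

1. *If the algorithm stops, it succeeds.*
2. *If $P$ has description length at most $R$, the algorithm stops within $\widetilde O(\Phi(R))$ episodes. It is not given $R$.*

*In particular, with the code of Lemma 5.3, a kernel with $M$ changes in total takes $\widetilde O\big((S^2A+SM+S^{3/2}AH)H^2/\epsilon^2\big)$ episodes.*

**Proposition 3.3 (Finite classes).** *Assume (1) and $C\ln(SAH)\le R\le S^2AH$. Then*
$$\max_{\ln|\mathcal P|\le R}K(\mathcal P)=\widetilde\Theta\Big(\min\Big\{\frac{RSAH^3}{\epsilon^2},\ \Phi(R)\Big\}\Big).$$

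For small $\epsilon$, the worst-case cost therefore grows linearly in $R$ up to $R=\sqrt S$. It stays flat until $R=S^{3/2}AH$, and then grows linearly again.

### 3.2 Algorithm overview

**Algorithm 1 (Meta-algorithm).** Set $U=X$ and $b=1$. For rounds $j=1,2,\dots$, while $U\neq\emptyset$:

1. **Set parameters.** Let $\delta_j=\delta/(8j^2)$. Let $T$ be the least positive integer with $60(b\ell+SAH^2\ell^2)/T\le\alpha/(4j^2)$, where $\ell=\ln(3SAHT/\delta_j)$.
2. **Explore.** Run Algorithm 2 twice from scratch, for $T$ episodes each. This gives datasets $\mathcal D,\mathcal D'$, visit counts $N,N'$ and tolerances $\lambda,\lambda'$.
3. **Estimate and certify.** Compute a kernel $Q$ and error bounds $u(x)$ as in Section 5.
4. **Freeze.** Let $G=\{x\in U:\min\{1,u(x)\}\le\lambda(x)+\lambda'(x)\}$, and set $\hat P_x=Q_x$ for $x\in G$. If $|G|<|U|/2$, double $b$. Remove $G$ from $U$.

Given a reward, return a deterministic policy that is optimal in $\hat P$.

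### 3.3 Main idea: the log-barrier on a shrinking set

This subsection is informal. Ridel and Cohen (2026) motivate their exploration policy by maximizing $\sum_x\ln\mu(x)$ over occupancy measures. Restrict this sum to $U$. The maximizer $\mu^U$ then satisfies $\sum_{x\in U}\mu^\pi(x)/\mu^U(x)\le|U|$ for every policy $\pi$.

After $T$ episodes from $\mu^U$, maximum likelihood gives $\sum_x\mu^U(x)d(P_x,Q_x)\lesssim R/T$. Bounding each summand by the whole sum gives error $|U|R/T$ under other policies. This is the product bound.

By Markov's inequality, however, half of the summands over $U$ are $O(R/(T|U|))$. Those triples contribute only $O(R/T)$ under *every* policy. We freeze them and repeat on the other half, which takes logarithmically many rounds.

It remains to find out which half is accurate. This is a testing problem, with cost $\sqrt S$ per triple instead of $S$.

## 4 Exploring a Target Set

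Algorithm 2 is Q-learning with an inverse-count reward, like the rewards of Ménard et al. (2021) and Ridel and Cohen (2026), but supported on $U$. Q-learning was used for exploration without rewards by Zhang et al. (2020).

Let $\omega_n^i=\eta_i\prod_{i<k\le n}(1-\eta_k)$, where $\eta_k=\frac{H+1}{H+k}$. Jin et al. (2018, Section 4 and Lemma 4.1) show that
$$\sum_{i\le n}\omega_n^i=1,\qquad\omega_n^i\le\frac{2H}n,\qquad\sum_{n\ge i}\omega_n^i=1+\frac1H.\tag{2}$$

**Algorithm 2 (Explore $U$).** In episode $t\le T$, let $N^t$ be the visit counts so far, and set
$$\lambda^t(x)=\mathbb I\{x\in U\}\min\Big\{1,\frac{b}{|U|N^t(x)}\Big\}.$$
If $x=(s,a,h)$ is unvisited, put $W^t(x)=2$. If it was visited in episodes $t_1<\dots<t_n$, put
$$W^t(x)=\min\Big\{2,\ 3\lambda^t(x)+\frac{18H\ell}n+\sum_{i\le n}\omega_n^iW^{t_i}_{h+1}(s^{t_i}_{h+1})\Big\}.$$
Here $W^t_h(s)=\max_aW^t(s,a,h)$ and $W^t_{H+1}=0$. Act greedily with respect to $W^t$. After $T$ episodes, return the data, $N=N^{T+1}$ and $\lambda=\lambda^{T+1}$.

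**Theorem 4.1.** *With probability at least $1-\delta_j$, $\operatorname{cost}(\lambda)\le60(b\ell+SAH^2\ell^2)/T$.*

The next definition states what we need from Step 3.

**Definition 4.2.** A round is *valid* if $D(P_x,Q_x)\le u(x)$ for all $x\in U$. It has *price at most $z$* if there are $v(x),v'\ge0$ with $\sum_{x\in U}v(x)+SAH\,v'\le z$ such that
$$u(x)\le\frac{v(x)}{N(x)}+\frac{v'}{N'(x)}\qquad\text{whenever }x\in U\text{ and }N(x),N'(x)\ge1.$$

**Theorem 4.3.** *Suppose that every round is valid and that the conclusion of Theorem 4.1 holds in every call. If Algorithm 1 stops, it succeeds. If in addition every round has price at most $\beta\ell^2$, the algorithm stops within $\widetilde O((\beta+SAH^2)/\alpha)$ episodes.*

Both theorems are proved in Appendix A. In each application below, Step 3 fails with conditional probability at most $2\delta_j$. The total failure probability is thus at most $\sum_j4\delta_j\le\delta$.

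## 5 Dynamics Estimation and Certification

The lemmas of this section are proved in Appendix B. In Step 3, let $Q$ be a kernel in the code that minimizes
$$\mathrm{len}(Q)+\tfrac12\sum_{(x,s')\in\mathcal D}\ln\frac1{Q_x(s')}.$$
The first lemma is the classical guarantee for this estimator (Barron and Cover, 1991; Zhang, 2006).

**Lemma 5.1.** *If $P$ has description length at most $R$, then with probability at least $1-\delta_j$,*
$$\sum_xN(x)\,d(P_x,Q_x)\le(2R+3)\ell.$$

Estimating $d(P_x,Q_x)$ would take nearly $S$ samples (Daskalakis et al., 2018). The weaker quantity $D$ can be certified with fewer.

**Lemma 5.2.** *Let $q$ be known and $\iota=\ln(3S/\delta')$. From $N$ i.i.d. samples of $p$ one can compute a number $u$ such that, with probability at least $1-\delta'$, for all $\rho\in[1,\sqrt S]$,*
$$D(p,q)\le u\le C\Big(\frac{\rho\,d(p,q)}\alpha+\frac\iota N\Big(\frac{\sqrt S}\alpha+\frac{\alpha S}\rho\Big)\Big).$$

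We compute $u(x)$ by applying this lemma with $q=Q_x$ to the transitions out of $x$ in $\mathcal D'$. We use $\delta'=\delta_j/(SAHT)$, so $\iota\le2\ell$.

**Lemma 5.3.** *There is a single code in which every kernel with $M$ changes in total has description length $O(S(SA+M)\ln(2SAH))$.*

**Proof of Proposition 3.2.** Condition on $\mathcal D$ and take a union bound over triples and sample counts. With probability $1-\delta_j$ the round is valid, whatever $P$ is. This gives part 1.

For part 2, take $v(x)=C\rho N(x)d(P_x,Q_x)/\alpha$ and $v'=C\ell(\sqrt S/\alpha+\alpha S/\rho)$. Write $R'=R+SAH$. By Lemma 5.1, the price is at most
$$C\ell\Big(\frac{\rho R'+S^{3/2}AH}\alpha+\frac{\alpha S^2AH}\rho\Big).$$
Choose $\rho=\max\{1,\alpha\sqrt{S^2AH/R'}\}$, which is at most $\sqrt S$. Theorem 4.3 then applies with
$$\beta=O\Big(\frac{R+S^{3/2}AH}\alpha+\sqrt{RS^2AH}\Big).$$
Since $\alpha\le1/H$, we have $SAH^2\le S^{3/2}AH/\alpha$, so the number of episodes is $\widetilde O(\Phi(R))$. The last claim follows from Lemma 5.3. ∎

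With one change per pair, no test is needed. The contrast with two changes resembles that between thresholds and intervals in active learning (Hanneke and Yang, 2015).

**Lemma 5.4.** *If $P\in\mathcal P_1$, Step 3 can be implemented so that, with probability at least $1-\delta_j$, the round is valid and has price $O(S^2A\ell^2/\alpha)$.*

**Upper bounds in Propositions 3.1 and 3.3.** We stop each algorithm at its high-probability episode bound. For $\mathcal P_L$ with $L\ge2$, use Proposition 3.2 with $M\le SAL$. For $L\le1$, use Lemma 5.4 and Theorem 4.3.

For a finite class, Proposition 3.2 gives $\widetilde O(\Phi(R))$. Alternatively, take $u(x)=6(2R+3)\ell/(\alpha N(x))$. This is valid by Lemma 5.1 and the inequality $D\le6d/\alpha$ of Lemma B.1. Its price is $O(RSAH\ell/\alpha)$, which gives $\widetilde O(RSAH^3/\epsilon^2)$. ∎

## 6 Lower Bounds

We use the tree of Jin et al. (2020) with a waiting state, as in Domingues et al. (2021) and Ridel and Cohen (2026). We add a reference action, which lets us read statistical decisions from the returned policies. The lemmas are proved in Appendix C.

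Let $n$ be the largest power of two with $3n\le S$. The MDP consists of $s_1$, a binary tree with $n$ leaves, and $n$ absorbing terminal states. Any remaining states are absorbing and unreachable.

- At $s_1$, action 1 moves to the root of the tree, and all other actions stay.
- Inside the tree, action 1 moves left, and all other actions move right.
- At a leaf, every action leads to a terminal state. Action 1 has the uniform law $\bar p$.

A *test triple* is a triple $(s,a,h)$ with $s$ a leaf, $a\ne1$ and $\log_2n+2\le h\le\lfloor H/2\rfloor$. Each can be reached with probability one. By (1), their number is $m=\Theta(SAH)$.

Let $\kappa=8\epsilon/\lceil H/2\rceil$. Leaf laws equal $\bar p$ unless stated otherwise, and they are always within total variation $13\kappa$ of $\bar p$.

Index the terminal states by $(i,\pm)$ with $i\le n/2$. For $\sigma\in\{\pm1\}^{n/2}$, let $p^\sigma(i,\pm)=(1\pm2\kappa\sigma_i)/n$. Then $\mathrm{TV}(p^\sigma,\bar p)=\kappa$.

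**Lemma 6.1 (Learning).** *Fix $B\ge1$ disjoint blocks of leaf triples with $a\ne1$, each containing a test triple. Let $\mathcal P$ consist of the $2^{Bn/2}$ kernels that assign a single law $p^{\sigma}$ to each block. Then $K(\mathcal P)=\Omega(BSH^2/\epsilon^2)$.*

Call two priors $\mu_0,\mu_1$ on laws over the terminal states *$k$-confusable* if:

- $\mathrm{TV}(p,\bar p)\le\kappa/4$ on the support of $\mu_0$;
- $\kappa\le\mathrm{TV}(p,\bar p)\le13\kappa$ on the support of $\mu_1$;
- the mixtures $\mathbb E_{\mu_0}p^{\otimes k}$ and $\mathbb E_{\mu_1}p^{\otimes k}$ are within total variation $1/10$.

Let $\mathcal P(\mu_0,\mu_1)$ consist of the kernels in which every test triple has a law in the support of $\mu_0$, except for at most one whose law is in the support of $\mu_1$.

**Lemma 6.2 (Searching).** *Let $\mu_0,\mu_1$ be $k$-confusable, and suppose a learner succeeds with probability $3/4$ on $\mathcal P(\mu_0,\mu_1)$. If the laws of the test triples are drawn i.i.d. from $\mu_0$, it uses at least $mk/10$ episodes in expectation.*

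**Lemma 6.3.** *In each case below there are $k$-confusable priors with $\ln|\mathcal P(\mu_0,\mu_1)|\le R$.*

*(a) If $R\ge C\ln(SAH)$, one can take $k=\Omega(\min\{R,\sqrt n\}/\kappa^2)$, with $\mu_0$ the point mass at $\bar p$.*

*(b) If $SAH\le R\le2mn\kappa^2$, one can take $k=\widetilde\Omega(\sqrt{nR/m}/\kappa)$.*

**Lower bounds in Proposition 3.1.** For each leaf and each action $a\neq1$, cut $[H]$ into $\Theta(L+1)$ intervals, at most $L+1$ in number, that each contain a test triple. Lemma 6.1 gives $\Omega((L+1)S^2AH^2/\epsilon^2)$.

The class in Lemma 6.3(a) differs from a homogeneous kernel at no more than one triple, so it lies in $\mathcal P_2$. Taking $R\ge\sqrt n$, Lemma 6.2 gives $\Omega(S^{3/2}AH^3/\epsilon^2)$ expected episodes on that homogeneous kernel. ∎

**Lower bound in Proposition 3.3.** Lemmas 6.2 and 6.3(a) give $\Omega(SAH^3\min\{R,\sqrt S\}/\epsilon^2)$. This settles the case $R\le\sqrt S$, and otherwise it gives the second term of $\Phi$.

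If $R<n$, the first term of $\Phi$ is at most the second. If $R\ge n$, it follows from Lemma 6.1 with $\min\{m,\lfloor R/n\rfloor\}$ singleton blocks.

The third term is at most the second if $R<SAH$, and at most a constant times the first if $R>2mn\kappa^2$. In between, it follows from Lemmas 6.2 and 6.3(b). ∎

## 7 Conclusion

Relative to homogeneous dynamics, allowing $L\ge2$ changes per pair multiplies the cost of reward-free exploration by $\widetilde\Theta(L+H/\sqrt S)$. The first term pays for learning the pieces and the second for locating them. The same split between learning and testing gives tight worst-case bounds for transition classes of a given size.

For $L\le1$, our bounds match only when $\epsilon\lesssim S/H$. Dynamics that drift gradually remain open.

## A Omitted details for Section 4

### A.1 Theorem 4.1 proof

Define $Z^t_{H+1}=0$ and
$$Z^t(x)=\min\{1,\lambda^t(x)+P_xZ^t_{h+1}\},\qquad Z^t_h(s)=\max_aZ^t(s,a,h).$$
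The function $Z^t$ is determined before episode $t$ and is nonincreasing in $t$. Backward induction and Jensen's inequality give $\operatorname{cost}(\lambda)\le Z^{T+1}_1(s_1)$.

**Concentration.** Let $\phi(y)=y+y^2$, which is increasing and 3-Lipschitz on $[0,1]$. The quadratic term will absorb the variance. A related device appears in Lee and Oh (2025).

Take a random variable $Y\in[0,1]$ and $0\le\theta\le1/9$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb Ee^{\theta(\mathbb E\phi(Y)-\phi(Y))}\le e^{9\theta^2\operatorname{Var}Y}\le e^{\theta\operatorname{Var}Y}.$$
Because $\phi(\mathbb EY)=\mathbb E\phi(Y)-\operatorname{Var}Y$, it follows that $\mathbb Ee^{\theta(\phi(\mathbb EY)-\phi(Y))}\le1$.

Fix $x$ and $n\le T$. Apply this bound conditionally at the $i$-th visit to $x$, with $\theta=n\omega_n^i/(18H)$, which is at most $1/9$ by (2). By Markov's inequality and a union bound, with probability $1-\delta_j$, whenever $x$ has been visited $n$ times,
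$$\sum_{i\le n}\omega_n^i\phi\big(Z^{t_i}_{h+1}(s^{t_i}_{h+1})\big)+\frac{18H\ell}n\ge\sum_{i\le n}\omega_n^i\phi\big(P_xZ^{t_i}_{h+1}\big).$$

**Optimism.** We show $W^t\ge\phi(Z^t)$ by induction on $t$. This is clear at unvisited triples. At a visited triple, the induction hypothesis, the last display and $Z^{t_i}\ge Z^t$ give
$$W^t(x)\ge\min\{2,\ 3\lambda^t(x)+\phi(P_xZ^t_{h+1})\}\ge\phi(Z^t(x)).$$

**Summation.** Let $\Sigma_h=\sum_tW_h^t(s^t_h)=\sum_tW^t(x_h^t)$, and let $U_h$ be the part of $U$ at step $h$. By (2) and $\sum_{n\le T}1/n\le\ell$,
$$\Sigma_h\le2SA+\frac{3b|U_h|}{|U|}\ell+18SAH\ell^2+\Big(1+\frac1H\Big)\Sigma_{h+1}.$$
Hence $T\,Z_1^{T+1}(s_1)\le\Sigma_1\le e(3b\ell+20SAH^2\ell^2)$. ∎

### A.2 Theorem 4.3 proof

**Lemma A.1.** *If $D(P_x,\hat P_x)\le\lambda(x)$ for all $x$, then for every deterministic policy $\pi$ and every reward $r$,*
$$|V_P^\pi(r)-V^\pi_{\hat P}(r)|\le H\big(2\alpha+3\operatorname{cost}(\lambda)\big).$$

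*Proof.* Let $F=\frac1H\sum_hr(x_h)$. Let $\mathcal F_h$ be the history up to $s_h$, and put $f_h=\mathbb E_{\pi,\hat P}[F\mid\mathcal F_h]\in[0,1]$, defined on all histories by backward recursion. All remaining expectations are under $(\pi,P)$.

Put $e_h=\mathbb E[f_{h+1}\mid\mathcal F_h]-f_h$ and $v_h=\operatorname{Var}(f_{h+1}\mid\mathcal F_h)$. The definition of $D$ gives $|e_h|\le\alpha v_h+\lambda(x_h)$. Also,
$$v_h=\mathbb E[f_{h+1}^2\mid\mathcal F_h]-(f_h+e_h)^2\le\mathbb E[f_{h+1}^2-f_h^2\mid\mathcal F_h]+2|e_h|.$$

Let $\tau$ be the first $h$ with $\sum_{i\le h}\lambda(x_i)\ge1$, or $H+1$ if there is none. This is a stopping time. Both $\Pr(\tau\le H)$ and $\mathbb E\sum_{h<\tau}\lambda(x_h)$ are at most $\operatorname{cost}(\lambda)$.

Writing $E=\mathbb E\sum_{h<\tau}|e_h|$ and telescoping, we get $E\le\alpha(1+2E)+\operatorname{cost}(\lambda)$. Since $\alpha\le1/4$, this gives $E\le2\alpha+2\operatorname{cost}(\lambda)$. Finally, $|\mathbb EF-f_1|\le E+\Pr(\tau\le H)$. ∎

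**Correctness.** Let $\Lambda$ be the sum of $\lambda+\lambda'$ over all rounds. Validity and $D\le1$ give $D(P_x,\hat P_x)\le\Lambda(x)$ for every frozen $x$. By subadditivity, $\operatorname{cost}(\Lambda)\le\sum_j\alpha/(2j^2)\le\alpha$. By Lemma A.1, all values are accurate to within $5\alpha H=\epsilon/2$. An optimal policy of $\hat P$ is therefore $\epsilon$-optimal.

**Halving.** Suppose a round has price at most $b/2$. Then $v'\le b/|U|$, and at least half of the triples in $U$ have $v(x)\le b/|U|$. Take such an $x$. If $\lambda(x)=1$ or $\lambda'(x)=1$, then $x\in G$. Otherwise,
$$u(x)\le\frac b{|U|N(x)}+\frac b{|U|N'(x)}=\lambda(x)+\lambda'(x),$$
and again $x\in G$. So $b$ is not doubled in this round.

**Number of episodes.** Every round halves $|U|$ or doubles $b$. At the start of round $j$ we therefore have $j\le1+\log_2(bSAH)$. It follows that $T=\widetilde O((b+SAH^2)/\alpha)$ and $\ell=O(\ln(2bSAH/(\epsilon\delta)))$.

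Hence $b\ge2\beta\ell^2$ as soon as $b$ exceeds some threshold $b^*=\widetilde O(\beta+1)$. So $b\le2b^*$ throughout, and there are logarithmically many rounds. ∎

## B Omitted details for Section 5

By Bernstein's inequality, the empirical law $\hat p$ of $n$ samples from $p$ satisfies, with probability at least $1-2Se^{-\iota}$,
$$|\hat p_i-p_i|\le\sqrt{2p_i\iota/n}+\iota/n\le p_i/4+3\iota/n\qquad\text{for all }i.\tag{3}$$

**Lemma B.1.** *Let $\Delta=p-q$ and $\gamma\ge0$. If $0<w_i\le q_i+2p_i+\gamma$ for all $i$, then*
$$D(p,q)\le\alpha S\gamma+\frac3\alpha\sum_i\frac{\Delta_i^2}{w_i}.$$
*In particular, $D(p,q)\le6d(p,q)/\alpha$.*

*Proof.* Let $g=f-pf$, so that $|g_i|\le1$ and $\Delta f=\Delta g$. By AM-GM and $w_i\le3p_i+\gamma+|\Delta_i|$,
$$|\Delta_ig_i|\le\frac\alpha6w_ig_i^2+\frac{3\Delta_i^2}{2\alpha w_i}\le\frac\alpha2p_ig_i^2+\frac{\alpha\gamma}2+\frac12|\Delta_ig_i|+\frac{3\Delta_i^2}{2\alpha w_i}.$$
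Rearrange and sum over $i$. For the last claim, take $\gamma=0$ and $w=p+q$ on its support. ∎

### B.1 Lemma 5.1 proof

For any kernel $Q'$ we have
$$\mathbb E_{s'\sim P_x}\sqrt{Q'_x(s')/P_x(s')}=1-\tfrac12d(P_x,Q'_x)\le e^{-d(P_x,Q'_x)/2}.$$
Apply Markov's inequality to the resulting supermartingale, with a union bound weighted by $e^{-\mathrm{len}(Q')}$. With probability $1-\delta_j$, every $Q'$ in the code satisfies
$$\frac12\sum_xN(x)d(P_x,Q'_x)\le\mathrm{len}(Q')+\frac12\sum_{(x,s')\in\mathcal D}\ln\frac{P_x(s')}{Q'_x(s')}+\ln\frac1{\delta_j}.$$
The kernel $Q$ minimizes the right side. Compare it with the kernel given by the definition of description length at $n=TH$. The minimum is at most $R\ln(3TH)+\frac12+\ln(1/\delta_j)\le(R+\frac32)\ell$. ∎

### B.2 Lemma 5.2 proof

We use a $\chi^2$-type statistic with data-dependent weights, in the spirit of Diakonikolas and Kane (2016) and Canonne et al. (2022). If $N<C\iota$, return $u=1$, which satisfies both inequalities.

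**Weights.** Form $\hat p$ from $\lceil N/2\rceil$ of the samples. Let $\theta=24\iota/N$ and $\tilde p_i=\hat p_i\,\mathbb I\{\hat p_i>\theta\}$. On the event (3) we have $|\hat p_i-p_i|\le(p_i+\theta)/4$. Therefore $\tilde p_i\le2p_i$ and $p_i\le2(\tilde p_i+\theta)$. Condition on such a $\hat p$.

For each power of two $\rho\in[1,\sqrt S]$, put
$$\gamma=\theta/\rho,\qquad w_i=q_i+\tilde p_i+\gamma,\qquad\chi=\sum_i\Delta_i^2/w_i.$$
Lemma B.1 applies to $w$. Also $p_i+q_i\le2\rho w_i$, so $\chi\le4\rho\,d(p,q)$.

**Estimating $\chi$.** Split the other samples into $2\lceil8\iota\rceil$ batches of size $k=\Theta(N/\iota)$. From two batches with empirical laws $p'$ and $p''$, form
$$Y=\sum_i\frac{(p'_i-q_i)(p''_i-q_i)}{w_i}.$$
Then $\mathbb EY=\chi$. Let $\Gamma=\operatorname{diag}(1/w_i)$, and let $\Sigma\preceq\operatorname{diag}(p)/k$ be the covariance of $p'$. By independence,
$$\operatorname{Var}Y=2\Delta^\top\Gamma\Sigma\Gamma\Delta+\operatorname{tr}(\Gamma\Sigma\Gamma\Sigma)\le\frac2k\sum_i\frac{\Delta_i^2p_i}{w_i^2}+\frac1{k^2}\sum_i\frac{p_i^2}{w_i^2}.$$
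The first sum is at most $2\rho\chi$. Since $p_i\le w_i+|\Delta_i|$ and $w_i\ge\gamma$, the second is at most $2S+2\chi/\gamma$. As $k\gamma=\Theta(1/\rho)$, we obtain $\operatorname{Var}Y\le C(\rho\chi/k+S/k^2)$.

By Chebyshev's inequality and $\rho\le\sqrt S$, there is a universal constant $C_1$ such that
$$|Y-\chi|\le\chi/2+C_1\sqrt S/k$$
with probability at least $3/4$. The median $\bar Y$ of the $\lceil8\iota\rceil$ independent copies satisfies the same bound with probability at least $1-e^{-\iota}$.

**The certificate.** Set $u_\rho=\alpha S\gamma+\frac6\alpha(\bar Y+C_1\sqrt S/k)$. By Lemma B.1,
$$D(p,q)\le u_\rho\le\frac{\alpha S\theta}\rho+\frac{36\rho\,d(p,q)}\alpha+\frac{12C_1\sqrt S}{\alpha k}.$$
Return $u=\min_\rho u_\rho$. The failure probability is at most $3Se^{-\iota}=\delta'$. Rounding a general $\rho$ down to a power of two loses at most a factor 2. ∎

### B.3 Lemma 5.3 proof

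Let $\mathcal Q_{k,M}$ be the set of kernels with at most $M$ changes whose entries are multiples of $1/k$. Its size is at most $(SAH+1)^M(k+1)^{S(SA+M)}$. Give each kernel the least length $\ln(4k^2(M+1)^2|\mathcal Q_{k,M}|)$ over the sets that contain it. These lengths define a code.

Given $n$, take $k=S(n+1)$. For a law $p$, round each $Snp_i$ up to an integer, increase one entry so that the total is $k$, and divide by $k$. The result $q$ satisfies $p_i\le(1+1/n)q_i$. Applying one fixed such rounding to every $P_x$ creates no new changes. The resulting kernel has length $O(S(SA+M)\ln(2SAH)\ln(3n))$. ∎

### B.4 Lemma 5.4 proof

Fix a pair $(s,a)$. For an interval $I\subseteq[H]$, let $N(I)$ be the number of transitions in $\mathcal D$ out of $(s,a)$ at steps in $I$. Let $\hat p_I$ be their empirical law.

Inequality (3) implies $(\sqrt{\hat p_i}-\sqrt{p_i})^2\le6\iota/n$, as one sees by treating $p_i\ge\iota/n$ and $p_i<\iota/n$ separately. Take $\iota=3\ell$ and a union bound over pairs, intervals and counts. With probability $1-\delta_j$,
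$$N(I)\,d(\hat p_I,p)\le18S\ell\tag{4}$$
whenever the true law equals $p$ throughout $I$.

Call a sequence of laws $(q_h)_{h\le H}$ *plausible* if it has at most one change and satisfies (4), with its own value in place of $p$, on every interval where it is constant. The true sequence is plausible. Let $(Q_{s,a,h})_h$ be any plausible sequence, and for $x=(s,a,h)$ set
$$u(x)=\frac6\alpha\sup_{q\text{ plausible}}d(q_h,Q_x).$$
The round is valid by Lemma B.1.

Let $[h_1,h_2]$ be the maximal interval containing $h$ on which the true law is constant. A plausible $q$ has at most one change, so it is constant on $[h_1,h]$ or on $[h,h_2]$. Put $n(x)=\min\{N([h_1,h]),N([h,h_2])\}$. The triangle inequality for $\sqrt d$ gives $d(q_h,P_x)\le72S\ell/n(x)$. This applies to $Q$ as well, so $u(x)\le CS\ell/(\alpha n(x))$.

On each true interval, $\sum_hN(s,a,h)/N([h_1,h])\le\sum_{i\le TH}1/i\le\ell$, where we omit unvisited triples. The same bound holds in reverse order. There are at most $2SA$ true intervals, so $\sum_xN(x)/n(x)\le4SA\ell$. Take $v(x)=N(x)u(x)$ and $v'=0$. ∎

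## C Omitted details for Section 6

### C.1 Reading decisions from policies

Fix a test triple $x=(s,a,h)$ and $f\in\{0,1\}^n$. The reward $r^{x,f}$ pays

- $1-4\epsilon$ at $x$;
- $1$ at $(s,1,h)$;
- $f(s')$ in terminal state $s'$ at every step after $\lfloor H/2\rfloor$;
- $0$ elsewhere.

The learner *endorses* $(x,f)$ if its policy for $r^{x,f}$ visits $x$ with probability greater than $1/2$. The dynamics up to the leaves are known, so endorsement depends only on the learner's output.

**Lemma C.1.** *A successful learner endorses $(x,f)$ if $(P_x-\bar p)f\ge\kappa$. It does not endorse $(x,f)$ if $(P_x-\bar p)f\le\kappa/4$.*

*Proof.* Up to the leaves, a policy is a mixture of deterministic routes. Subtract $\lceil H/2\rceil\,\bar pf$ from all expected returns. The route through $(s,1,h)$ then has value $1$. The route through $x$ has value $1-4\epsilon+8\epsilon(P_x-\bar p)f/\kappa$. Every other route has value at most $104\epsilon\le1/2$.

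In the first case, the route through $x$ is best by at least $4\epsilon$, so an $\epsilon$-optimal policy takes it with probability at least $3/4$. In the second case it loses at least $2\epsilon$, so it is taken with probability at most $1/2$. ∎

### C.2 Lemma 6.1 proof

Draw the sign vectors $\sigma^1,\dots,\sigma^B$ of the blocks uniformly and independently. For a sign vector $z$, let $f^z(i,\pm)=(1\pm z_i)/2$. Then $(p^\sigma-\bar p)f^z=2\kappa\langle\sigma,z\rangle/n$.

Fix a test triple $x_j$ in block $j$. Let $\hat\sigma^j$ be the first $z$ for which $(x_j,f^z)$ is endorsed, or a default vector if there is none. By Lemma C.1, on success such a $z$ exists and $\langle\sigma^j,\hat\sigma^j\rangle>n/8$. So the event
$$\sum_j\langle\sigma^j,\hat\sigma^j\rangle\ge Bn/8$$
has probability at least $3/4$.

Now keep the signs but run the learner with all leaf laws equal to $\bar p$. Its output is independent of the signs, so by Hoeffding's inequality the same event has probability at most $e^{-Bn/64}$.

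Each episode has at most one leaf transition, and $\mathrm{KL}(p^\sigma\|\bar p)\le4\kappa^2$. For a learner using $K$ episodes, the chain rule and data processing give $4\kappa^2K\ge\frac34\cdot\frac{Bn}{64}-\ln2$. ∎

### C.3 Lemma 6.2 proof

Suppose the expected number of episodes is below $mk/10$. Each episode visits at most one test triple, so some test triple $x$ has fewer than $k/10$ expected visits.

Let $\mathcal E$ be the event that the learner stops, has visited $x$ at most $k$ times, and endorses no pair $(x,f)$. By Lemma C.1 and Markov's inequality, $\Pr(\mathcal E)\ge3/4-1/10$.

Now draw $P_x$ from $\mu_1$ instead. The event $\mathcal E$ is determined by the first $k$ samples of $P_x$ together with randomness that is independent of them and of $P_x$. So it still has probability at least $0.55$. By Lemma C.1 the learner fails on $\mathcal E$, a contradiction. ∎

### C.4 Lemma 6.3 proof

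**Part (a).** This is the calculation of Paninski (2008), applied to a random list of sign vectors. Let $\mu_1$ be uniform over $p^\sigma$, for $\sigma$ in a list of $\lfloor e^{R/2}\rfloor$ vectors. Then
$$1+\chi^2\big(\mathbb E_{\mu_1}p^{\otimes k}\,\big\|\,\bar p^{\otimes k}\big)=\mathbb E_{\sigma,\sigma'}\big(1+8\kappa^2\langle\sigma,\sigma'\rangle/n\big)^k.$$
Choose the list uniformly at random, and separate equal from distinct list positions. The mean of the right side is at most
$$\frac{e^{4k\kappa^2}}{\lfloor e^{R/2}\rfloor}+e^{16k^2\kappa^4/n}.$$
For $k=\lfloor c\min\{R,\sqrt n\}/\kappa^2\rfloor$, this is at most $1+1/25$. Some list therefore gives total variation at most $1/10$. The class has at most $1+me^{R/2}\le e^R$ members.

**Part (b).** We hide a dense perturbation behind a few heavy coordinates, using moment matching as in Wu and Yang (2016) and Canonne et al. (2022).

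*Parameters.* Let $R_0=R/(2m)\le n\kappa^2$. Choose $J=\Theta(\ln n)$ with $\sum_{j>J}4^j/j!\le1/(100n)$. For a small constant $c$, set
$$\zeta=\frac{c\sqrt{R_0/n}}{J^4},\qquad\bar y=\frac\zeta{6\kappa},\qquad k=\lfloor n\bar y/4\rfloor.$$
Then $J^4\zeta\le c$, $\bar y\le1$ and $\zeta\le\bar y/2$. Also $n\bar y=\widetilde\Theta(\sqrt{nR/m}/\kappa)$. We may assume that $k$ exceeds a large constant, since otherwise part (a) gives the claim.

*Matching moments.* Let $g$ be a polynomial of degree at most $J$ with $|g|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|g^{(i)}(0)|\le(2J^2)^i$. By Taylor expansion,
$$\Big|\frac{g(\zeta)+g(-\zeta)}2-g(0)\Big|\le\cosh(2J^2\zeta)-1\le4J^4\zeta^2.$$
By the Hahn–Banach and Carathéodory theorems, this linear functional of $g$ is represented by a signed measure $\xi_+-\xi_-$ on $[0,1]$, with at most $J+2$ atoms and norm at most $4J^4\zeta^2$. Taking $g=1$ shows that $\xi_+$ and $\xi_-$ have the same mass $z$. The probability measures
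$$\nu_0=\frac{\delta_0+\xi_+}{1+z},\qquad\nu_1=\frac{\frac12\delta_\zeta+\frac12\delta_{-\zeta}+\xi_-}{1+z}$$
therefore share their first $J$ moments. Call a draw from $\xi_+$ or $\xi_-$ a *spike*.

*The priors.* Draw $t_1,\dots,t_n$ i.i.d. from $\nu_0$ or $\nu_1$. Put $y_i=\bar y+t_i\in[0,2]$ and $p=y/\|y\|_1$.

In both cases, condition on there being at most $n_0=400nJ^4\zeta^2$ spikes. Under $\nu_1$, also condition on each of $\pm\zeta$ occurring at least $n/3$ times. The conditioning events have probability at least $0.98$. Call the resulting laws of $p$ $\mu_0$ and $\mu_1$.

For small $c$ we have $n_0\le n\zeta/24$, so $n\bar y/2\le\|y\|_1\le2n\bar y$. With $\bar t$ the average of the $t_i$,
$$\mathrm{TV}(p,\bar p)=\frac{\sum_i|t_i-\bar t|}{2\|y\|_1}.$$
Under $\mu_0$, the numerator is at most $2n_0$ and $\|y\|_1\ge n\bar y$, so the distance is at most $\kappa/4$. Under $\mu_1$, the numerator lies between $2n\zeta/3$ and $2(n\zeta+n_0)$, so the distance lies in $[\kappa,13\kappa]$.

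*Confusability.* Given $y$, draw independent counts $\mathrm{Poi}(y_i)$. Consider first the laws before conditioning. Expand
$$\frac{e^{-y}y^a}{a!}=\sum_{i\ge0}\frac{(-1)^iy^{a+i}}{a!\,i!}.$$
Terms with $a+i\le J$ have equal means under the two laws. The two distributions of a single count therefore differ in $\ell_1$ by at most $\sum_{j>J}4^j/j!\le1/(100n)$. So the count vectors are within total variation $0.01$ before conditioning, and within $0.05$ after it.

The total count is Poisson with mean at least $2k$, so it is at least $k$ with probability at least $0.99$. In that case, the first $k$ items in a random order are i.i.d. from $p$. The two $k$-sample mixtures are therefore within total variation $0.07$.

*Size of the class.* Since $n_0=400c^2R_0/J^4$, the support of $\mu_0$ has at most $(1+n(J+2))^{n_0}\le e^{R_0}$ points. The support of $\mu_1$ has at most $(J+4)^n$ points. Hence
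$$|\mathcal P(\mu_0,\mu_1)|\le e^{R/2}\big(1+m(J+4)^n\big)\le e^R,$$
where the last step uses $R\ge SAH$ and (1). ∎
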